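# A Proximity Theorem for Branching on General Disjunctions and its Application to Mixed Integer Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

The size of a branch-and-bound tree depends on how far branching can move the dual bound. In the abstract model of Le Bodic and Nemhauser, one branches on variables with fixed gains, and the size grows exponentially with the gap to close. We ask what remains of this law when gains vary and arbitrary split disjunctions are allowed.

We prove that, for every tree of split disjunctions with $S\ge 2$ leaves and every point $x^0$, some leaf contains a point of the unit box of $x^0$ within $\ell_1$-distance $O(\log^{58}S)$ of $x^0$. The bound depends neither on the dimension nor on the coefficients of the disjunctions. The exponent cannot be taken below $3/2$.

There are three consequences. If the LP value of a Mixed Integer Program (MIP) grows at rate at most $\gamma$ in $\ell_1$-distance on the unit box of its optimum, then closing a gap $G$ by branching takes $\exp(\Omega((G/\gamma)^{1/58}))$ leaves. On a MIP with $n$ binary variables that realizes the fixed-gain model, variable branching simulates general branching in size quasi-polynomial in $S$, $n$ and $G$, but not in polynomial size. Finally, if a pure integer program is infeasible and some fractional point has normalized slack $\omega$ in all constraints other than the integer bounds, then branch-and-cut with split cuts needs $\exp(\Omega(\omega^{1/58}))$ steps.

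## 1 Introduction

Branch & Bound (B&B) proves a bound for a Mixed Integer Program (MIP) by dividing its Linear Program (LP) relaxation into pieces, each of which is either infeasible or satisfies the bound. Solvers usually divide along a single variable. More generally, one may branch on any *split disjunction* $\pi\cdot x\le\pi_0$ or $\pi\cdot x\ge\pi_0+1$, where $x$ is the vector of integer variables and $(\pi,\pi_0)$ is integral. This can reduce the tree from exponential to constant size, as on Jeroslow's instances [14]. On pure integer programs, it also simulates Chvátal–Gomory cuts and split cuts [3, 11].

Le Bodic and Nemhauser [16] study B&B through the *gains* of a variable, the improvements of the dual bound in its two children. If these are fixed at $(l,r)$, closing a gap $G$ takes about $\varphi^G$ nodes, where $\varphi^{-l}+\varphi^{-r}=1$. The model has led to improved branching rules [2] and has been extended to cuts [15]. Its authors ask whether models in which gains are not fixed would deepen our understanding of B&B.

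This research is motivated by the main prediction of that model: a gap that is large compared to the effect of one variable requires a large tree, whatever the number of variables. For general disjunctions this is far from clear. One disjunction may involve all variables, its gain depends on all earlier disjunctions, and a tree with $S$ leaves may have depth $S-1$.

The main contribution of this paper is a *proximity theorem*, which shows that the prediction holds in stretched-exponential form. A tree with $S$ leaves cannot cut off all points within $\ell_1$-distance $O(\log^{58}S)$ of a given point. The statement concerns the tree alone, so it gives lower bounds for any instance that meets a condition on its root relaxation.

The paper is organized as follows. Section 2 defines the model. Section 3 reviews known lower bounds and states the theorem. Section 4 compares variable and general branching under fixed gains, and Section 5 treats branch-and-cut. Conclusions are given in Section 6. Appendix A contains the proof of the theorem.

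## 2 Branch & Bound model with general disjunctions

We first define trees independently of any instance.

**Definition 1.** A *split tree* in $\mathbb R^n$ is a finite rooted binary tree with a pair $(\pi,\pi_0)\in\mathbb Z^n\times\mathbb Z$ at each inner node. The two edges leaving that node carry the inequalities $\pi\cdot x\le\pi_0$ and $\pi\cdot x\ge\pi_0+1$. It is a *variable tree* if every $\pi$ is a unit vector $e_j$.

Throughout, the *size* of a tree is its number of leaves. A tree of size $S$ has $2S-1$ nodes.

**Definition 2.** The *cell* of a leaf is the set of points that satisfy all inequalities on the path from the root to that leaf. A point *survives* the tree if it lies in some cell.

Every integer point survives. The *unit box* of $x\in\mathbb R^n$ is
$$\operatorname{box}(x)=\{y:\lfloor x_j\rfloor\le y_j\le\lceil x_j\rceil\text{ for all }j\}.$$
Note that the integer coordinates of $x$ are fixed in its box.

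Now consider a minimization MIP with integer variables $x\in\mathbb Z^n$ and any number of continuous variables. Let $f(x)$ be the optimal value of its LP relaxation with $x$ fixed, where $f(x)=+\infty$ if that LP is infeasible. Let $x^*$ be a minimizer of $f$. The dual bound at a leaf is the minimum of $f$ over its cell.

**Definition 3.** A split tree *closes the gap* $G$ if $f(x)\ge f(x^*)+G$ for every surviving point $x$.

The General Variable Branching (GVB) problem of [16], with multiplicities one, fits this setting. Given integer gains $1\le l_j\le r_j$, consider
$$
\min\ \sum_{j=1}^n \eta_j\quad\text{s.t.}\quad \eta_j\ge l_j(1-2x_j),\quad \eta_j\ge r_j(2x_j-1),\quad x\in\{0,1\}^n,\ \eta\in\mathbb R^n. \tag{1}
$$
Here $f(x)=\sum_j\max\{l_j(1-2x_j),\,r_j(2x_j-1)\}$ on $[0,1]^n$, and $x^*=(\frac12,\dots,\frac12)$. At every node of a variable tree, branching on a free variable $x_j$ has gains exactly $(l_j,r_j)$.

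## 3 The Split Branching problem

**Problem** (Split Branching).
**Input:** a MIP, a gap $G>0$ and an integer $S$.
**Question:** is there a split tree of size at most $S$ that closes the gap $G$?

### 3.1 Motivation: state-of-the-art lower bounds and example

The known lower bounds for split trees, also called Stabbing Planes proofs [3], come mainly from three methods.

The first is counting. Dadush and Tiwari [6] prove that the integer-free cross-polytope in dimension $n$ requires $2^n/n$ leaves, and Dey, Dubey and Molinaro [9] improve this to $2^n$. Such bounds do not exceed the number of inequalities that describe the relaxation in the space of the integer variables.

The second is monotone interpolation, used for cutting planes by Pudlák [19] and Dash [8]. Fleming et al. [10] transfer cutting-plane bounds to split trees with small coefficients. Gläser and Pfetsch [11] remove the restriction on coefficients. They obtain size $2^{\Omega(n^{1/6-\epsilon})}$ for clique-coloring programs and $2^{n^{\Omega(1)}}$ for random formulas of logarithmic width. These arguments depend on the structure of a particular family, as do recent bounds for stronger proof systems [21].

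The third is geometric and follows a surviving fractional point. It gives strong bounds on cutting-plane rank [5, 10]. For the size of split trees, Dantchev et al. [7] obtain polynomial bounds in this way.

A standard concentration argument also gives a general estimate. Round the coordinates of a point $x^0$ independently and without bias. Some cell receives the result with probability at least $1/S$. The conditional mean lies in that cell and, by Pinsker's inequality, within $\ell_1$-distance
$$\sqrt{n\ln S/2}\tag{2}$$
of $x^0$. This says nothing about distances much smaller than $\sqrt n$.

For variable trees, the distance is at most $\log_2S$, because some cell that meets $\operatorname{box}(x^0)$ fixes at most $\log_2 S$ further coordinates. The following example shows that split trees can do better.

**Proposition 1.** *Let $G\ge2$ be an integer, and consider (1) with $n\ge16G^{4/3}$ and all gains $(1,1)$. Every variable tree that closes $G$ has size at least $2^G$. Some split tree of size $\exp(O(G^{2/3}\log G))$ closes $G$.*

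*Proof.* In a variable tree that closes $G$, each cell that meets the cube fixes at least $G$ variables. These cells cover $\{0,1\}^n$, which gives the first claim.

Let $b$ be the smallest power of $4$ with $b\ge G^{2/3}$, and choose $b$ disjoint blocks of $b$ variables. Write $s=2x-\mathbf 1$, so that $f(x)=\|s\|_1$ on the cube. Let $h_1,\dots,h_{2b}$ be the rows of a $b\times b$ Hadamard matrix and their negatives.

On the first block, apply for $i=1,\dots,2b$ the split with sides $h_i\cdot x\ge\beta_i$ and $h_i\cdot x\le\beta_i-1$, where $\beta_i=\lceil(\sqrt b+h_i\cdot\mathbf 1)/2\rceil$. On the first side $h_i\cdot s\ge\sqrt b$, so the block contributes at least $\sqrt b$ to $f$, and we pass to the next block. On the second side $h_i\cdot s<\sqrt b$, and we pass to the next $i$.

If all $2b$ splits take the second side, branch on all variables of the block. None of the resulting $2^b$ cells meets the cube, since every $s\in\{\pm1\}^b$ satisfies $\sum_i(h_i\cdot s)^2=2b^2$.

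All other leaves have $f\ge b\sqrt b\ge G$. The size with $t$ blocks satisfies $S_0=1$ and $S_t=2bS_{t-1}+2^b$, hence $S_b\le2(4b)^b$. ∎

General disjunctions therefore beat every ratio $\varphi>1$ on this instance. The question is whether such savings can be compounded until the tree is polynomial or quasi-polynomial in $G$.

### 3.2 Asymptotic study

The main result shows that they cannot.

**Theorem 2.** *There is an absolute constant $C$ with the following property. For every $n$, every split tree in $\mathbb R^n$ of size $S\ge2$ and every $x^0\in\mathbb R^n$, some point $y\in\operatorname{box}(x^0)$ survives the tree and satisfies*
$$\|y-x^0\|_1\le\Delta(S):=\lceil C(\ln S)^{58}\rceil .$$

*Proof.* See Appendix A. ∎

In the tree of Proposition 1, $\ln S=O(b\ln b)$, and every surviving point of the cube is at distance at least $b^{3/2}/2$ from the center. Hence $58$ cannot be replaced by a number below $3/2$.

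We outline the proof. Choose a subtree with between one third and two thirds of the leaves, and recursively find a point that survives it. If this point satisfies the inequalities leading to the subtree, we are done. Otherwise, push it across a violated disjunction and recurse on the rest of the tree.

The recursion has depth $O(\log S)$, but it makes two calls, so the distance traveled could double at each level. To prevent this, we replace distance by a system of inequalities that the point must satisfy. An inequality with slack $z$ receives weight $e^{-z/\sigma}$, much as a gain $z$ receives weight $\varphi^{-z}$ in [16]. Inequalities with little slack are few, and we protect them by restricting the point to a subspace of small codimension. Before the first call, we also tighten the inequalities at random. This ensures that the call barely increases the total weight, and the tightening is discarded before the second call.

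The first consequence concerns MIPs in which no gain is assumed to be fixed.

**Corollary 3.** *Suppose that $f(x)\le f(x^*)+\gamma\|x-x^*\|_1$ for all $x\in\operatorname{box}(x^*)$. If a split tree of size $S\ge2$ closes the gap $G$, then $G\le\gamma\Delta(S)$. Hence $S\ge\exp(\Omega((G/\gamma)^{1/58}))$.*

*Proof.* Apply Theorem 2 with $x^0=x^*$. ∎

The hypothesis holds, for instance, when all constraints other than the integer bounds may be violated at a linear penalty. Then $\gamma$ is determined by the cost and penalties attached to a single variable. For the instance of Proposition 1, the minimum size of a split tree is thus between $\exp(\Omega(G^{1/58}))$ and $\exp(O(G^{2/3}\log G))$, however large $n$ is.

The theorem also extends to other norms.

**Corollary 4.** *Let $\|\cdot\|$ be a norm on $\mathbb R^n$ for which there are $n$ linearly independent integer vectors of norm at most $\lambda$. For every split tree of size $S\ge2$, every point is within distance $\lambda\Delta(S)$ of a surviving point.*

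*Proof.* Let $U$ have these vectors as columns. The substitution $x=Uz$ gives a split tree in $z$. Apply Theorem 2 to it, and use $\|Uz\|\le\lambda\|z\|_1$. ∎

The classical bound on the distance to an integer point is $\lambda n/2$. Corollary 4 replaces the dimension by a polylogarithm of the size of the tree.

## 4 The Split Branching problem with fixed gains

We return to (1), now with arbitrary gains. They may be unbalanced and may differ widely between variables.

**Theorem 5.** *If a split tree of size $S\ge2$ closes an integer gap $G\ge1$ for (1), then so does a variable tree of size at most*
$$(n+1)^{2\Delta(S)\log_2(2G)}.$$

*Proof.* Write $\Delta=\Delta(S)$. Consider a node of a variable tree at which the gap $g<G$ is closed, and let $\Gamma=G-g$. Call a free variable *large* if $r_j>\Gamma/(4\Delta)$.

Let $x^0$ agree with the node on the fixed variables, equal $0$ on the large ones, and equal $\frac12$ elsewhere. The point $y$ given by Theorem 2 differs from $x^0$ only on free variables that are not large. Therefore
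$$G\le f(y)\le g+\sum_{j\text{ large}}l_j+2\cdot\frac{\Gamma}{4\Delta}\cdot\Delta,$$
and so $\sum_{j\text{ large}}l_j\ge\Gamma/2$.

Branch on the large variables in a fixed order, and stop each path once it has gained $\Gamma/2$. By the last inequality, every path reaches this gain. A path turns right at most $2\Delta$ times, and a leaf is determined by the variables at which its path turns right. This subtree thus has at most $(n+1)^{2\Delta}$ leaves.

Start at the root and repeat the construction at every leaf where $G$ is not yet closed. The remaining gap is an integer and is at least halved in each round, so $\lfloor\log_2G\rfloor+1$ rounds suffice. ∎

The minimum GVB tree size therefore determines the minimum split tree size for (1), up to a bound that is quasi-polynomial in the latter size, $n$ and $G$. By Proposition 1, no polynomial bound holds.

## 5 Using the proximity theorem for branch-and-cut

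In this section all variables are integer. A *branch-and-cut run* starts from the LP relaxation $P$. Each step takes the polyhedron of a node and either branches on a split disjunction or adds a *split cut*, a rational inequality valid for both sides of such a disjunction. Chvátal–Gomory cuts and lift-and-project cuts are split cuts.

We recall the standard simulation of cuts by branching [3, 11]. Scale a cut to $\alpha\cdot x\le\beta$ with $(\alpha,\beta)$ integral, and branch on $(\alpha,\beta)$. On the side $\alpha\cdot x\ge\beta+1$, branch on the disjunction that justifies the cut. Neither of the two new cells meets $P$. A run with $s$ steps thus gives a split tree of size at most $2s+1$, in which every surviving point of $P$ lies in a final polyhedron of the run.

**Theorem 6.** *Let $P$ be defined by inequalities $a_i\cdot x\le b_i$, together with any integer bounds on the variables. Suppose that some $x^0\in P$ satisfies $b_i-a_i\cdot x^0\ge\omega\|a_i\|_\infty$ for all $i$. If a branch-and-cut run with $s$ steps ends with all polyhedra empty, then $\Delta(2s+1)>\omega$. Hence $s\ge\exp(\Omega(\omega^{1/58}))$ as $\omega\to\infty$.*

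*Proof.* Otherwise Theorem 2 gives a surviving point $y\in\operatorname{box}(x^0)$ with $\|y-x^0\|_1\le\omega$. It satisfies the bounds and all inequalities, so it lies in a final polyhedron. ∎

For example, let $H$ be a Hadamard matrix of order $n$, a power of $4$. The system
$$\|H(2x-\mathbf 1)\|_\infty\le\sqrt n-1,\qquad x\in\{0,1\}^n,$$
is infeasible, since $\|H(2x-\mathbf 1)\|_2=n$ for binary $x$. It has $2n$ inequalities besides the bounds, and the center of the cube has $\omega=(\sqrt n-1)/2$. Branch-and-cut therefore needs $\exp(\Omega(n^{1/116}))$ steps.

This exponent is smaller than the one obtained in [11] for clique-coloring programs. On the other hand, Theorem 6 applies to every infeasible system with large slack, and the best $\omega$ is found by solving one LP. Estimate (2) cannot give such a result. By Hoeffding's inequality, an infeasible system of $m$ inequalities has $\omega\le\sqrt{n\ln m/2}$, so (2) never yields more than $S\ge m$.

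The same argument limits the progress of the dual bound on multidimensional knapsack problems.

**Corollary 7.** *Consider $\max\{c\cdot x:Ax\le b,\ x\in\{0,1\}^n\}$, where $A$ and $c$ have entries in $[0,1]$ and all $b_i\ge b_{\min}$. Let $z_{LP}$ be its LP value, and suppose that $s\ge1$ and $\Delta=\Delta(2s+1)\le b_{\min}$. After any branch-and-cut run with $s$ steps, the dual bound is at least $(1-\Delta/b_{\min})z_{LP}-\Delta$.*

*Proof.* Let $x^*$ be an LP optimum. The point $x^0=(1-\Delta/b_{\min})x^*$ has slack at least $\Delta$ in every row. Theorem 2 thus gives a surviving LP-feasible point of value at least $c\cdot x^0-\Delta$. ∎

The restriction to pure integer programs matters in this section. The $n$ split cuts $\eta_j\ge l_j+(r_j-l_j)x_j$, which involve the continuous variables, solve (1) at the root.

## 6 Conclusions

We have proven that a tree of split disjunctions leaves a surviving point within polylogarithmic $\ell_1$-distance of every point. When the LP value grows at most linearly around its optimum, the exponential law of the abstract model therefore persists in stretched-exponential form, for varying gains and arbitrary split disjunctions. Proposition 1 shows that the stretching is necessary.

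We have not optimized the exponent in Theorem 2. Its best value lies between $3/2$ and $58$, and the proof does not give useful numerical bounds at practical sizes. Is $3/2$ the right value? Can the surviving point be chosen to differ from $x^0$ in only polylogarithmically many coordinates? Does a similar theorem hold for disjunctions with more than two terms?

# Appendix

## A Proofs

The proof uses only LP duality, separation and elementary probability, including Hoeffding's inequality. Several of its devices are borrowed:

- Exponential weights and the freezing of nearly tight constraints are familiar from discrepancy theory [17].
- Lemma 8 uses a maximal dissociated set [22].
- Lemma 10 is pipage rounding with a concave estimator [1, 12].
- The switches in Lemma 11 follow the absorbing method [20].
- Lemma 12 combines Maurey's sampling argument [18] with a random net [13].
- The final reduction of the dimension is the vertex argument of [4].

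### A.1 Parameters and moves

Fix $S\ge2$. Until Section A.5 we assume $n\le S$. Let $k=\max\{k_0,\lceil4\ln S\rceil\}$, and set
$$d=k^{11},\qquad\rho=k^{56},\qquad\sigma=k\rho,\qquad R=k\sigma=k^{58},\qquad N=4R,$$
$$B_t=6t\,k^8e^{10t/k},\qquad K=2kB_k=12e^{10}k^{10}.$$
The absolute constant $k_0\ge15$ is chosen large enough that
$$2^d>(20d+1)^K,\qquad N\ge20d^4,\qquad5d^5+\sqrt{6d^3Nk}\le\rho,\qquad2kS+1\le e^k. \tag{3}$$

We write $\mathbb R^W$ and $\mathbb Z^W$ for the real and integer vectors supported in $W$. For a subspace $L$, we write $u\equiv v\pmod L$ if $u-v\in L$.

**Definition 4.** A *lock matrix* $\Pi$ is an integer matrix with $n$ columns, at most $K$ rows and entries in $[-10,10]$. A *$\Pi$-move* is a nonzero vector $g\in\{0,\pm1\}^n$ with at most $d$ nonzero entries and $\Pi g=0$. The span of the $\Pi$-moves supported in $W$ is denoted by $L(\Pi,W)$.

*Every set of $d$ coordinates supports a $\Pi$-move.* Indeed, by (3), two of the $2^d$ subset sums of the corresponding columns coincide, and the difference of the two indicator vectors is a move.

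**Lemma 8.** *Let $L=L(\Pi,W)$. There is a set $D\subseteq W$ with $|D|<d$ such that the following hold.*

*(a) For every $v\in\mathbb R^W$ there is $w\in\mathbb R^D$ with $\|w\|_1\le d$ and $v+w\in\mathbb Z^W+L$.*

*(b) If $v\in\mathbb Z^W$ and $v\equiv w\pmod L$, then there is $u\in\mathbb Z^D$ with $u\equiv v\pmod L$ and $\|u\|_\infty\le\|w\|_1+d^2$.*

*Proof.* Let $D$ be a maximal subset of $W$ that supports no move. Then $|D|<d$. For $j\in W\setminus D$, the set $D\cup\{j\}$ supports a move $g$ with $g_j=1$, and we put $\psi(e_j)=e_j-g$. For $j\in D$, put $\psi(e_j)=e_j$. This defines an integral linear map $\psi:\mathbb R^W\to\mathbb R^D$ with $\psi(v)\equiv v\pmod L$ and $\|\psi(v)\|_\infty\le\|v\|_1$.

For (a), take $w=\lceil\psi(v)\rceil-\psi(v)$.

For (b), note that $\psi(L)$ has dimension less than $d$ and is spanned by images of moves. Hence $\psi(v)=\psi(w)+\sum_i\lambda_i\psi(g^i)$ for fewer than $d$ moves $g^i$ supported in $W$. Each $\psi(g^i)$ is an integer vector of $L$ with entries of absolute value at most $d$. Take $u=\psi(v)-\sum_i\lfloor\lambda_i\rfloor\psi(g^i)$. ∎

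To stay inside the cube, we need many moves through each coordinate. For $x\in[0,1]^n$, let $m_j(x)=\min\{x_j,1-x_j\}$, and let $W(x)=\operatorname{supp}m(x)$ be the set of fractional coordinates.

**Definition 5.** Let $m\in[0,\frac12]^n$. A *packing at $j$* assigns weights $\lambda_g\ge0$ to the $\Pi$-moves with $g_j=1$, such that $\sum_g\lambda_g|g_i|\le m_i$ for all $i\ne j$. The supremum of the total weight $\sum_g\lambda_g$, possibly infinite, is denoted by $\nu_j(m,\Pi)$.

A move of positive weight is supported in $\operatorname{supp}m\cup\{j\}$. We write $m(Z)=\sum_{j\in Z}m_j$.

**Lemma 9.** *Let $m,m'\in[0,\frac12]^n$ and let $\Pi$ be a lock matrix.*

*(a) For all $j$, we have $\nu_j(m',\Pi)\ge\nu_j(m,\Pi)-\|m-m'\|_1$.*

*(b) Suppose that $\nu_j(m,\Pi)\ge2\|w\|_1$ for all $j\in\operatorname{supp}w$. Then there is $w'$ such that $|w'_i|\le m_i/2$ for all $i$, $\|w'\|_1\le d\|w\|_1$, and $w-w'\in L(\Pi,\operatorname{supp}m\cup\operatorname{supp}w)$.*

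*(c) For every $M>0$ there is $Z\subseteq\operatorname{supp}m$ with $m(Z)\le d^2(M+1)$ and the following property. If $\bar m$ is obtained from $m$ by setting the entries in $Z$ to zero, then $\nu_j(\bar m,\Pi)\ge M$ for all $j\in\operatorname{supp}\bar m$.*

*Proof.* (a) Take a packing for $m$. For each $i\ne j$ in turn, remove weight at most $|m_i-m'_i|$ from the moves through $i$, so that the new capacity is respected.

(b) Assume $w\ne0$. For $j\in\operatorname{supp}w$, take a packing at $j$ of total weight exactly $M=2\|w\|_1$, and let $s^j=e_j-M^{-1}\sum_g\lambda_gg$. Then $s^j_j=0$, $|s^j_i|\le m_i/M$ and $\|s^j\|_1\le d$. Take $w'=\sum_jw_js^j$.

(c) Start with $U=\operatorname{supp}m$. As long as some $j\in U$ has $\nu_j<M$ for the capacities restricted to $U$, delete $j$ from $U$. Let $Z$ be the set of deleted coordinates. It remains to bound $m(Z)$.

When $j$ is deleted, LP duality gives numbers $z^j_i\ge0$, for $i\in U\setminus\{j\}$, such that $\sum_im_iz^j_i<M$ and
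$$\sum_{i\in\operatorname{supp}g\setminus\{j\}}z^j_i\ge1\quad\text{for every move $g$ supported in $U$ with $g_j=1$.} \tag{4}$$
Put $z^j_j=1$, and $z^j_i=0$ for $i\notin U$. Then $\sum_im_iz^j_i<M+1$.

Suppose that $m(Z)>d^2(M+1)$. Draw $j_1,\dots,j_d$ independently from $Z$, with probabilities proportional to $m$. The expectation of $\sum_{p\ne q}z^{j_p}_{j_q}$ is at most $d^2(M+1)/m(Z)<1$. Fix an outcome in which this sum is less than $1$. Its $d$ coordinates are distinct, so they support a move $g$. Let $j$ be the coordinate of $\operatorname{supp}g$ that was deleted first. Then (4), applied to $g$ or $-g$, shows that the sum is at least $1$, a contradiction. ∎

**Lemma 10.** *Let $x\in[0,1]^n$, $m=m(x)$ and $Z\subseteq W(x)$. Let $\Pi$ be a lock matrix and let $\mathcal V\subseteq[-1,1]^n$ have at most $kS$ elements. There is $x'\in[0,1]^n$ such that $x'-x\in L(\Pi,Z)$, fewer than $d$ coordinates of $x'$ in $Z$ are fractional, and*
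$$|a\cdot(x'-x)|\le\sqrt{2dk\,m(Z)}\qquad\text{for all }a\in\mathcal V.$$

*Proof.* We may assume that $Z$ and $\mathcal V$ are nonempty. Let $\theta=\sqrt{2k/(d\,m(Z))}$ and
$$\Psi(y)=\ln\sum_{a\in\mathcal V\cup-\mathcal V}e^{\theta a\cdot(y-x)}+\frac{\theta^2d}{2}\sum_{j\in Z}y_j(1-y_j).$$
Consider a move supported in $Z$ with $p\le d$ nonzero entries. Along it, the second derivative of $\Psi$ is at most $\theta^2p^2-\theta^2dp\le0$.

While at least $d$ coordinates in $Z$ are fractional, choose a move supported on them and follow it until another coordinate becomes integral. By concavity, one of the two directions does not increase $\Psi$. For the final point $x'$ and every $a\in\mathcal V$,
$$\theta|a\cdot(x'-x)|\le\Psi(x')\le\Psi(x)\le k+\frac{\theta^2d\,m(Z)}{2}=2k.\qquad∎$$

### A.2 Restricting to a subspace

**Definition 6.** For $x\in[0,1]^n$ and a lock matrix $\Pi$, let $A(x,\Pi)=x+L(\Pi,W(x))$. The pair $(x,\Pi)$ is a *state* if $A(x,\Pi)$ contains a point of $\mathbb Z^n$ and $\nu_j(m(x),\Pi)\ge N$ for all $j\in W(x)$.

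The integer point need not lie in the cube. The next lemma allows us to add rows to $\Pi$ and to fix the coordinates that have become integral, while changing a given list of linear functions very little.

**Lemma 11.** *Let $(x,\Pi)$ be a state, and let $y\in A(x,\Pi)\cap[0,1]^n$ satisfy $\|y-x\|_1\le N/2$. Let $\Pi'$ be a lock matrix that contains the rows of $\Pi$, and let $\mathcal V\subseteq[-1,1]^n$ have at most $kS$ elements. There is a state $(x',\Pi')$ such that*

- *$A(x',\Pi')\subseteq A(x,\Pi)$;*
- *every point of $A(x',\Pi')$ agrees with $y$ outside $W(y)$;*
- *$|a\cdot(x'-y)|\le\rho$ for all $a\in\mathcal V$.*

*Proof.* Write $W=W(x)$, $L=L(\Pi,W)$ and $A=A(x,\Pi)$. Fix $X\in A\cap\mathbb Z^n$, and let $D$ be given by Lemma 8. We have $W(y)\subseteq W$. By Lemma 9(a), $\nu_j(m(y),\Pi)\ge N/2$ for all $j\in W$. The construction changes only coordinates in $W(y)$.

*Step 1: prepare a correction.* For each $j\in D$, choose $4d^2$ $\Pi$-moves $g$ with $g_j=1$. We require all the sets $\operatorname{supp}g\setminus\{j\}$, over all choices, to be pairwise disjoint subsets of $W(y)$. Their union $J$ has at most $4d^4$ elements. The moves can be chosen greedily, because setting $4d^4$ capacities to zero lowers $\nu_j$ by at most $2d^4<N/2$.

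For half of the moves chosen for $j$, put $h=e_j-g$. For the other half, put $h=g-e_j$. We call these vectors *switches*. They have disjoint supports, possibly empty. For each $j\in D$ and each sign, there are $2d^2$ switches congruent to $\pm e_j$ modulo $L$.

Define $y^1$ by setting a coordinate to $0$ where a switch equals $1$, and to $1$ where a switch equals $-1$. Leave $y$ unchanged outside $J$. Adding any set of switches keeps the coordinates in $J$ binary.

We have $\|y-y^1\|_1\le4d^4$, and $\nu_j(m(y^1),\Pi)\ge N/2-2d^4\ge8d^4$ for $j\in W$. Apply Lemma 9(b) to $y-y^1$ with capacities $m(y^1)$, and add the resulting vector to $y^1$. This gives $y^2\in A\cap[0,1]^n$, equal to $y^1$ on $J$, with
$$\|y^2-y\|_1\le4d^4+4d^5.$$

*Step 2: round the coordinates that have few moves.* Apply Lemma 9(c) to $m(y^2)$, $\Pi'$ and $M=2N$. It gives $Z\subseteq W(y^2)$ of total capacity at most $3d^2N$. Apply Lemma 10 to $y^2$, $Z$ and $\Pi$. It gives $y^3\in A\cap[0,1]^n$ with
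$$|a\cdot(y^3-y^2)|\le\sqrt{6d^3Nk}\qquad\text{for all }a\in\mathcal V.$$

Round the remaining fractional coordinates in $Z$ to obtain $y^4$, so that $\|y^4-y^3\|_1\le d$. Let $W'=W(y^4)=W(y^2)\setminus Z$ and $L'=L(\Pi',W')\subseteq L$. By the choice of $Z$, we have $\nu_j(m(y^4),\Pi')\ge2N$ for all $j\in W'$.

*Step 3: reach a coset of $L'$ that contains an integer point.* Lemma 8(a), applied to $\Pi'$ and $W'$, gives $w\in\mathbb R^{W'}$ with $\|w\|_1\le d$ and $y^4+w\in\mathbb Z^n+L'$. Lemma 9(b) then gives $y^5\equiv y^4+w\pmod{L'}$ with $\|y^5-y^4\|_1\le d^2$ and $|y^5_i-y^4_i|\le m_i(y^4)/2$ for all $i$.

Thus $y^5\in[0,1]^n$, $W(y^5)=W'$ and $m(y^5)\ge m(y^4)/2$. In particular, $\nu_j(m(y^5),\Pi')\ge N$ for all $j\in W'$. Fix $Y\in\mathbb Z^n$ with $Y\equiv y^5\pmod{L'}$.

*Step 4: return to $A$.* The vector $X-Y$ lies in $\mathbb Z^W$. Modulo $L$ it is congruent to $y^3-y^4-w$, which has $\ell_1$-norm at most $2d$. Lemma 8(b) gives $u\in\mathbb Z^D$ with $u\equiv X-Y\pmod L$ and $\|u\|_\infty\le2d+d^2\le2d^2$.

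For each $j\in D$, take $|u_j|$ switches congruent to $\operatorname{sign}(u_j)e_j$, and let $\bar h$ be the sum of all switches taken. Put $x'=y^5+\bar h$. Then $x'\in[0,1]^n$ and $m(x')=m(y^5)$. The space $A(x',\Pi')=x'+L'$ contains the integer point $Y+\bar h$, so $(x',\Pi')$ is a state.

Since $x'\equiv Y+u\equiv X\pmod L$, we have $A(x',\Pi')\subseteq A$. The second claim follows from $W'\subseteq W(y)$. Finally, for $a\in\mathcal V$, adding up the four steps and using (3) gives
$$|a\cdot(x'-y)|\le4d^5+8d^4+d^2+d+\sqrt{6d^3Nk}\le\rho.\qquad∎$$

### A.3 Tightening a system of inequalities

**Definition 7.** A *system* $\mathcal C$ is a finite list of inequalities $a_i\cdot y\le b_i$ with real coefficients and $\|a_i\|_\infty\le1$. The *slack* of an inequality at $x$ is $b_i-a_i\cdot x$. The *weight* of the system at $x$ is
$$\Phi_{\mathcal C}(x)=\sum_ie^{-(b_i-a_i\cdot x)/\sigma}.$$

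Lowering all slacks by $\rho$ multiplies the weight by $e^{1/k}$. An arbitrary displacement of length $R$ could multiply it by $e^k$. The next lemma prevents this by means of additional inequalities of small weight.

**Lemma 12.** *Let $\mathcal C$ be a system of at most $kS$ inequalities, let $x\in\mathbb R^n$, and let $\Phi=\Phi_{\mathcal C}(x)$. There are numbers $z_i\ge0$ with*
$$\sum_ie^{-z_i/\sigma}\le2\Phi/k+2k \tag{5}$$
*and the following property. Every $y$ that satisfies $\|y-x\|_1\le R$ and $a_i\cdot(y-x)\le z_i+2\rho$ for all $i$ has*
$$\Phi_{\mathcal C}(y)\le e^{4/k}(\Phi+5k^8). \tag{6}$$

*Proof.* Let $\mathcal N$ be the set of averages of $4k^5$ vectors from $\{0,\pm Re_1,\dots,\pm Re_n\}$, with repetition allowed. Since $2n+1\le e^k$, we have $|\mathcal N|\le e^{4k^6}$.

Every $v$ with $\|v\|_1\le R$ is the mean of a distribution on these $2n+1$ vectors. Let $u$ be the average of $4k^5$ independent samples from it. Since $R/\rho=k^2$, Hoeffding's inequality gives $\Pr(|a_i\cdot(u-v)|>\rho)\le2e^{-2k}$. By (3) and a union bound, there is therefore $u\in\mathcal N$ with
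$$|a_i\cdot(u-v)|\le\rho\qquad\text{for all }i. \tag{7}$$

Let $w_i$ be the $i$th term of $\Phi$, and let $p_i=w_i/k^2$. Take independent uniform random variables $U_i\in(0,1)$ and set
$$z_i=\sigma\ln(1+U_i/p_i).$$
Then $\mathbb E\,e^{-z_i/\sigma}=p_i\ln(1+1/p_i)$, which is increasing in $p_i$. It is at most $kp_i$ if $p_i\ge1/(kS)$, and at most $1/S$ otherwise. The expected sum is thus at most $\Phi/k+k$. By Markov's inequality, (5) holds with probability at least $1/2$.

For $u\in\mathcal N$, write $\beta_i(u)=a_i\cdot u-3\rho$. Call $u$ *bad* if $\sum_iw_ie^{\beta_i(u)/\sigma}>\Phi+5k^8$. We have $\Pr(U_i\ge\tau)\le e^{-\tau}$ for every real $\tau$. Hence, for a bad $u$,
$$\Pr\big(\beta_i(u)\le z_i\text{ for all }i\big)\le\exp\Big(-\sum_ip_i\big(e^{\beta_i(u)/\sigma}-1\big)\Big)\le e^{-5k^6}.$$
Since $|\mathcal N|e^{-5k^6}<1/2$, we can fix the $z_i$ so that (5) holds and this event fails for every bad $u$.

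Now let $y$ be as in the statement, and choose $u$ by (7) for $v=y-x$. Then $\beta_i(u)\le a_i\cdot v-2\rho\le z_i$ for all $i$, so $u$ is not bad. Since $a_i\cdot v\le\beta_i(u)+4\rho$ and $\Phi_{\mathcal C}(y)=\sum_iw_ie^{a_i\cdot v/\sigma}$, inequality (6) follows. ∎

### A.4 The recursion

We use the following form of separation. If a nonempty polytope contains no point within $\ell_1$-distance $R$ of $x$, then there is $a$ with $\|a\|_\infty=1$ such that $a\cdot(y-x)>R$ on the polytope.

**Proposition 13.** *Let $t\in\{1,\dots,k\}$, and suppose that*

- *$T$ is a split tree of size at most $(2/3)^{t-1}S$;*
- *$(x,\Pi)$ is a state, and $\Pi$ has at most $2(t-1)B_k$ rows;*
- *$\mathcal C$ is a system of at most $tS$ inequalities, all with slack at least $2\rho$ at $x$, and $\Phi_{\mathcal C}(x)\le B_t$.*

*Then some point of $A(x,\Pi)\cap[0,1]^n$ satisfies $\mathcal C$ and survives $T$.*

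*Proof.* We use induction on the size of $T$. If $T$ has one leaf, take $x$. Otherwise $t-1\le\ln S/\ln(3/2)$, so $t<k$. We will use the inequality
$$e^{10/k}(B_t+6k^8)\le B_{t+1}. \tag{8}$$

*Step 1: restore the slacks.* Call an inequality *tight* if its slack at $x$ is less than $10\rho$. There are at most $e^{10/k}B_t\le2B_k$ tight inequalities. For each of them, append the row $\lfloor10a_i\rfloor$ to $\Pi$. The result $\Pi^1$ is a lock matrix with at most $2tB_k$ rows.

Apply Lemma 11 with $y=x$, the matrix $\Pi^1$, and the normals of $\mathcal C$ as $\mathcal V$. We obtain a state $(x^1,\Pi^1)$ with $A^1:=A(x^1,\Pi^1)\subseteq A(x,\Pi)$. At $x^1$, tight inequalities have slack at least $\rho$, and the others have slack at least $9\rho$.

On $A^1$, a tight inequality $a_i\cdot(y-x^1)\le z$ is equivalent to
$$\big(10a_i-\lfloor10a_i\rfloor\big)\cdot(y-x^1)\le10z.$$
The new normal again has entries in $[-1,1]$. Replace each tight inequality in this way, and call the resulting system $\mathcal C^1$. It is equivalent to $\mathcal C$ on $A^1$. From now on we write its inequalities as $a_i\cdot(y-x^1)\le s_i$. Then
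$$s_i\ge9\rho\quad\text{for all }i,\qquad\Phi_1:=\Phi_{\mathcal C^1}(x^1)\le e^{1/k}B_t.$$

*Step 2: survive a subtree.* Descend from the root, always to a child with the most leaves, until the current subtree has at most two thirds of the leaves of $T$. This subtree $T_1$ has more than one third of them. We regard it as a split tree in its own right.

Apply Lemma 12 to $\mathcal C^1$ and $x^1$. Let $Q$ be the set of points of $A^1\cap[0,1]^n$ that satisfy
$$a_i\cdot(y-x^1)\le\min\{s_i-7\rho,\ z_i+2\rho\}\qquad\text{for all }i. \tag{9}$$

Call a cell $P$ of $T_1$ *far* if $P\cap Q$ is nonempty but has no point within $\ell_1$-distance $R$ of $x^1$. For each far cell, take an inequality $a_P\cdot(y-x^1)\le R$, with $\|a_P\|_\infty=1$, that is violated on all of $P\cap Q$.

Together with (9), these inequalities form a system of at most $(t+1)S$ inequalities, all with slack at least $2\rho$ at $x^1$. By (5) and (8), its weight at $x^1$ is at most
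$$(e^{7/k}+2/k)\Phi_1+2k+Se^{-k}\le e^{10/k}B_t+2k+1\le B_{t+1}.$$

The induction hypothesis, applied to $T_1$ and $(x^1,\Pi^1)$ with parameter $t+1$, gives a point of $Q$ in a cell $P$ of $T_1$ that is not far. We can therefore choose $x^2\in P\cap Q$ with $\|x^2-x^1\|_1\le R$. By (9) and (6), every inequality of $\mathcal C^1$ has slack at least $7\rho$ at $x^2$, and
$$\Phi_{\mathcal C^1}(x^2)\le e^{4/k}(\Phi_1+5k^8). \tag{10}$$

If $x^2$ satisfies all inequalities on the path from the root of $T$ to $T_1$, it is the required point. Otherwise, fix a violated edge of this path. Changing signs if necessary, its inequality is $\pi\cdot y\le\pi_0$, and its sibling edge carries $\pi\cdot y\ge\pi_0+1$. We have $\pi\cdot x^2>\pi_0$.

*Step 3: cross the disjunction.* Let $\hat x$ maximize $\pi\cdot y$ over
$$A^1\cap[0,1]^n\cap\{y:\|y-x^2\|_1\le4\rho\}.$$
By LP duality, $\pi$ is a sum of normal vectors at $\hat x$ to these three polyhedra. That is, $\pi=\pi'+\pi''+\mu a$, where

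- $\pi'$ is orthogonal to the directions of $A^1$;
- $\pi''$ vanishes on $W(\hat x)$, and $\pi''\cdot(\hat x-x^2)\ge0$;
- $\mu\ge0$, $\|a\|_\infty\le1$, and $\mu a\cdot(\hat x-x^2)=4\rho\mu$.

It follows that $\pi\cdot\hat x>\pi_0+4\rho\mu$.

Since $\|\hat x-x^1\|_1\le R+4\rho\le N/2$, we can apply Lemma 11 to the state $(x^1,\Pi^1)$ and the point $\hat x$. We keep the matrix $\Pi^1$ and let $\mathcal V$ consist of $a$ and the normals of $\mathcal C^1$. This gives a state $(x^3,\Pi^1)$. Every point $y$ of $A^3:=A(x^3,\Pi^1)$ lies in $A^1$ and agrees with $\hat x$ outside $W(\hat x)$. Hence
$$\pi\cdot y=\pi\cdot\hat x+\mu a\cdot(y-\hat x)>\pi_0+3\rho\mu+\mu a\cdot(y-x^3)\qquad\text{for all }y\in A^3. \tag{11}$$

Let $\mathcal C^3$ consist of $\mathcal C^1$ and the inequality $-a\cdot(y-x^3)\le2\rho$. We claim that
$$\pi\cdot y\ge\pi_0+1\qquad\text{for every $y\in A^3$ that satisfies $\mathcal C^3$.} \tag{12}$$

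By (11), such a point has $\pi\cdot y>\pi_0+\rho\mu$. This proves (12) if $\mu\ge1/d$, since $\rho\ge d$.

Suppose that $\mu<1/d$. For each $\Pi^1$-move $g$ supported in $W(x^3)$, the integer $\pi\cdot g=\mu a\cdot g$ has absolute value less than $1$, and so is zero. Thus $\pi\cdot y$ is constant on $A^3$. The constant exceeds $\pi_0$, and it is an integer because $A^3$ contains an integer point. This proves (12).

*Step 4: survive the rest of the tree.* Delete from $T$ the violated edge and everything below it, and contract its sibling edge. The resulting split tree $T_2$ contains no leaf of $T_1$, so it has at most two thirds of the leaves of $T$. Any point that survives $T_2$ and satisfies $\pi\cdot y\ge\pi_0+1$ survives $T$.

From $x^2$ to $x^3$, each slack of $\mathcal C^1$ changes by at most $5\rho$. Hence all slacks of $\mathcal C^3$ at $x^3$ are at least $2\rho$. This system has at most $(t+1)S$ inequalities, and (8) and (10) give
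$$\Phi_{\mathcal C^3}(x^3)\le e^{9/k}(\Phi_1+5k^8)+1\le B_{t+1}.$$

The induction hypothesis, applied to $T_2$, $(x^3,\Pi^1)$ and $\mathcal C^3$ with parameter $t+1$, gives a point of $A^3\cap[0,1]^n$ that satisfies $\mathcal C^3$ and survives $T_2$. By (12) it survives $T$. It lies in $A^1\subseteq A(x,\Pi)$ and satisfies $\mathcal C^1$, so it satisfies $\mathcal C$. ∎

### A.5 Proof of Theorem 2

Now let $n$ be arbitrary. After an integer translation, we may assume that $x^0\in[0,1]^n$. Suppose that no surviving point of $\operatorname{box}(x^0)$ is within $\ell_1$-distance $R$ of $x^0$. For each cell $P$ that meets the box, choose $a_P$ with $\|a_P\|_\infty=1$ such that
$$a_P\cdot(y-x^0)>R\qquad\text{for all }y\in P\cap\operatorname{box}(x^0). \tag{13}$$

Let $x$ be a vertex of the polytope
$$\{y\in\operatorname{box}(x^0):a_P\cdot y=a_P\cdot x^0\text{ for all these }P\}.$$
There are at most $S$ equations, so $x$ has at most $S$ fractional coordinates. Fix its integer coordinates. Substituting their values turns the tree into a split tree of the same size in at most $S$ variables.

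In these variables, let $\Pi$ be the matrix with no rows. Every unit vector is a $\Pi$-move, so $(x,\Pi)$ is a state. The inequalities $a_P\cdot(y-x)\le R$ form a system of at most $S$ inequalities. Their slack at $x$ is $R\ge2\rho$, and their weight is at most $Se^{-k}\le B_1$.

Proposition 13 with $t=1$ gives a surviving point of $\operatorname{box}(x^0)$ that satisfies all these inequalities. Since $a_P\cdot x=a_P\cdot x^0$, this contradicts (13) for the cell containing that point.

Hence some surviving point of the box is within distance $R=k^{58}$ of $x^0$. Since $S\ge2$, we have $k^{58}\le C(\ln S)^{58}$ for an absolute constant $C$. ∎
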